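# Learning-Rate Transfer Across Depth for Hard-Routed Multi-Path Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth laws for the learning rate are often derived by linearizing one gradient step on a fixed computation graph. In a sparse mixture-of-experts (MoE) network, the graph is selected by discontinuous routers and changes during training. We prove that the loss-tuned learning rate nevertheless transfers across depth. The theorem covers pre-norm residual networks built from convolution, attention and top-$k$ experts with trained routers. It holds for any fixed number of SGD steps and every branch scale from $L^{-1/2}$ to $L^{-1}$. At infinite width, the loss as a function of the base learning rate converges to a deterministic curve, with failure probability exponentially small in the depth $L$. We also show that linearization can fail for these networks at every step size. With branch scale $L^{-1/2}$ and randomly initialized routers, arbitrarily small steps move the features of the limiting network by a fixed amount. Its outputs follow an explicit kernel that is strictly smaller on the diagonal than the neural tangent kernel.

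## 1 Introduction

Tuning a learning rate on a shallow model and reusing it on a deep one requires a rule for how the best rate depends on depth. Jelassi et al. (2023) obtained the exponent $-3/2$ for ReLU MLPs from a linearized first step. Wu et al. (2026) proposed the same exponent for CNNs, ResNets and Transformers, viewed as multi-path networks whose local structure only affects constants.

Wu et al. leave two directions open. One is to follow training beyond the first step, since the rate that is tuned in practice minimizes the loss after many steps. The other is to treat architectures outside their conventions, including MoE, where the input chooses its own path.

The two difficulties reinforce each other. A route is a discontinuous function of the features, so the usual stability estimates between nearby trajectories fail. After one update, the features entering a block also depend on the earlier routing decisions of every block, including deeper ones. The routes are therefore neither independent nor a Markov chain in depth.

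We address both directions for residual networks. The main tool is an exact product formula for the probability of an entire routing history.

**Main contributions.**

- We prove that SGD on hard-routed residual networks has a deterministic limit as width and then depth tend to infinity. Momentum, schedules and repeated data are allowed, and no noise is injected during training (Theorem 1).
- We deduce zero-shot depth transfer of the learning rate selected by grid search. For branch output matrices of variance $1/(nL)$, the depth exponent is $-1$ (Corollary 1).
- We show that the small-step and large-depth limits do not commute for random routers at branch scale $L^{-1/2}$. We compute the kernel that replaces the tangent kernel (Theorem 2).

**Organization.** Sec. 2 discusses earlier work, Sec. 3 states the results, and Sec. 4 gives examples. Secs. 5 and 6 conclude and list limitations. All proofs are in the appendices.

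## 2 Related Works

**Maximal-update depth laws.** The width scaling used here is the $\mu$P of Yang and Hu (2021). Jelassi et al. (2023), Wu et al. (2026) and Zhang et al. (2026) derive depth or graph laws from the first update. Hayou (2026) and Wen et al. (2026) prove transfer of the loss-minimizing rate across width in MLPs. Like Hayou, we tune over a compact interval.

**Depth limits of dense networks.** The scale $L^{-1/2}$ and its learning rates come from Bordelon et al. (2024) and Yang et al. (2024). Dey et al. (2025) advocate the scale $L^{-1}$. Yao et al. (2025) and Chaintron et al. (2026a) establish training limits for dense residual networks. Our description by covariances and responses follows this literature. What is new is the treatment of hard routing.

**Mixture-of-experts scaling.** Jiang et al. (2026) and Vankadara et al. (2026) support MoE scaling rules with dynamical mean-field theory and experiments. Chaintron et al. (2026b) formulate a candidate MoE limit and state convergence as an informal claim. Tran Huu et al. (2026) study the geometry of top-$k$ discontinuities. We know of no earlier proof of depthwise transfer with discontinuous routing.

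**Singular limits.** Discontinuous activations produce a square-root cusp in the correlation map (Blumenfeld et al., 2019). Separation of trajectories from a vanishing initial distance is known in turbulence as spontaneous stochasticity (Bernard et al., 1998). Theorem 2 exhibits this mechanism in training. Our comparison with a product measure is in the spirit of large-deviation proofs for mean-field dynamics (Ben Arous and Guionnet, 1995).

## 3 Methods

### 3.1 Initialization and architectural conventions

**Tokens and scales.** Step $t\in\{0,\dots,T\}$ processes finitely many tokens, which may be examples, spatial positions or sequence positions. Token $i$ has input $x_i$ and belongs to step $t_i$. We write $j\prec i$ if $t_j<t_i$. For width $n$, depth $L$ and fixed $\alpha\in[1/2,1]$, $\epsilon>0$, put

$$\langle a,b\rangle=\frac{a^\top b}{n},\qquad \bar h=\frac{h}{\sqrt{\epsilon+\langle h,h\rangle}},\qquad \beta=L^{-\alpha},\qquad \gamma=L^{\alpha-1}.$$

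**Blocks.** The stem is $h_0^i=Wx_i$ and the output is $f^i=w^\top h_L^i/n$. Block $\ell$ has its own $n\times n$ matrices $U_e,V_e$, $1\le e\le E$, and its own router. It computes

$$
\begin{gathered}
u_e^i=V_e\bar h_{\ell-1}^i,\qquad r^i=\rho+\varsigma R^0\bar h_{\ell-1}^i+R\bar h_{\ell-1}^i/n,\\
h_\ell^i=h_{\ell-1}^i+\beta\sum_eU_e\,\phi_e^i(u;z).
\end{gathered}\tag{1}
$$

The logits $r^i$ have fixed dimension. Finitely many affine hyperplanes divide logit space into cells, and the *route* $z^i$ is the cell containing $r^i$.

The *template* $\phi$ is applied separately to each of the $n$ coordinates. It may mix all indices $e$ and all tokens of the current step, and it may depend arbitrarily on their routes. For fixed routes it is smooth, and it and all its derivatives have polynomial growth. The blocks cycle through a fixed finite list of templates.

**Initialization.** The entries of $W,w,\rho$ are $\mathcal N(0,1)$ and those of $U_e,V_e,R^0$ are $\mathcal N(0,1/n)$, all independent. The trainable router matrix $R$ starts at zero, while $R^0$ and $\rho$ stay fixed. The constant $\varsigma\ge0$ sets the size of the router's random initialization.

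### 3.2 Training and the tuned learning rate

Step $t$ has a loss $\mathcal L_t$ of its outputs, with Lipschitz gradient. Put $\chi_i=-\partial\mathcal L_{t_i}/\partial f^i$. Backpropagation starts from $b_L^i=w\chi_i$ and computes

$$
\begin{gathered}
q_e^i=U_e^\top b_\ell^i,\qquad d_e^i=\sum_{j,e'}q_{e'}^j\frac{\partial\phi_{e'}^j}{\partial u_e^i},\qquad v^i=\frac1\gamma\sum_{j,e}\langle q_e^j,\psi_e^{ji}(u;z)\rangle,\\
o^i=\beta\sum_eV_e^\top d_e^i+\frac{R^\top v^i}{L},\qquad
b_{\ell-1}^i=b_\ell^i+\frac{o^i-\langle o^i,\bar h^i_{\ell-1}\rangle\bar h^i_{\ell-1}}{\sqrt{\epsilon+\langle h^i_{\ell-1},h^i_{\ell-1}\rangle}}.
\end{gathered}\tag{2}
$$

Here $\psi_e^{ji}$ is the expression used for $\partial\phi_e^j/\partial r^i$. It can be any function as regular as $\phi$. No gradient is passed through $R^0$. This omits nothing when $\varsigma=0$, or when the selected experts have equal weights and $\psi=0$.

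The parameters at step $t$ equal their initial values plus $\eta\sum_{j:\,t_j<t}\omega_{t,t_j}\delta^j$, with fixed $\omega_{t,t'}>0$ and

$$
\begin{gathered}
\delta^jW=b_0^jx_j^\top,\qquad \delta^jw=h_L^j\chi_j^\top,\qquad \delta^jR=\lambda v^j(\bar h^j_{\ell-1})^\top,\\
\delta^jU_e=\tfrac\gamma n\,b_\ell^j(\phi_e^j)^\top,\qquad \delta^jV_e=\tfrac\gamma n\,d_e^j(\bar h^j_{\ell-1})^\top .
\end{gathered}\tag{3}
$$

This is SGD with rate $\eta n$ for $W,w$, rate $\eta L^{2\alpha-1}$ for $U_e,V_e$, and rate $\lambda\eta nL$ for $R$, where $\lambda\ge0$. The weights $\omega$ accommodate momentum, warmup and decay.

Step $T$ only evaluates the network, on training or held-out data. We denote its loss by $\mathcal L_{n,L}(\eta)$. The *tuned rate* $\eta^\star_{n,L}$ minimizes this random function over a finite grid.

### 3.3 Depthwise learning-rate transfer

**Setup.** We call $\alpha=1/2$ with $\varsigma>0$ the *critical case*. Only this case needs an additional assumption.

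**Assumption 1.**

1. The inputs within each step are nonzero and pairwise non-collinear. Inputs may repeat across steps.
2. $\chi_i\ne0$ whenever $t_i<T$, as holds for cross-entropy.
3. One template contains experts that are all of the form $\phi_e^i=g_e^i(z)\sigma(u_e^i)$, or all of the form $\phi_e^i=g_e^i(z)\sigma(u_e^i)u_{e'}^i$, with $\sigma$ not a polynomial. The pre-activations of an expert enter no other output. Every token always has a nonzero gate $g_e^i$.

**Theorem 1 (Depth limit of the loss curve).** *Fix $T$, the data, the templates, $\omega$, $\alpha$, $\varsigma$ and $\lambda$. In the critical case, suppose Assumption 1 holds. There is a continuous deterministic function $\mathcal L_\infty$ on $(0,\infty)$ with the following property. For every compact interval $\mathcal I\subset(0,\infty)$ and $\delta>0$, there are $c>0$ and $L_0$ such that*

$$\sup_{\eta\in\mathcal I}\ \limsup_{n\to\infty}\ \mathbb P\big(|\mathcal L_{n,L}(\eta)-\mathcal L_\infty(\eta)|>\delta\big)\le e^{-cL}\qquad(L\ge L_0).$$

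*Moreover, the infinite-width outputs are $O(\eta)$, uniformly over bounded $\eta$ and large $L$.*

**Corollary 1 (Zero-shot transfer).** *For a finite grid $\mathcal G\subset\mathcal I$ and any $L'\ge L\ge L_0$,*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\mathcal L_{n,L'}(\eta^\star_{n,L})>\min_{\mathcal G}\mathcal L_{n,L'}+4\delta\Big)\le2|\mathcal G|e^{-cL}.$$

*Suppose the grids $\mathcal G_L$ become dense in $\mathcal I$ and $\log|\mathcal G_L|=o(L)$. Then the distance from $\eta^\star_{n,L}$ to $\operatorname{argmin}_{\mathcal I}\mathcal L_\infty$ tends to zero in probability as $n\to\infty$ and then $L\to\infty$. Any rule with $\eta_L\to0$ leaves the limiting loss at its untrained value.*

**Proof.** See Appendices A and B.

**The depth exponent.** Let $\alpha=1/2$ and absorb $\beta$ into $U_e$. This matrix then has variance $1/(nL)$ and learning rate $\eta/L$. Its exponent is therefore $-1$ for every template, in agreement with the dense scaling of Bordelon et al. (2024) and Yang et al. (2024).

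Giving this matrix the exponent $-3/2$ of Wu et al. (2026) means taking $\eta\propto L^{-1/2}$, at which nothing is learned in $T$ steps. Their residual model differs from (1) in having one matrix per branch and a common rate for all layers.

### 3.4 Small steps do not follow the tangent kernel

**Setup.** Consider the critical case under Assumption 1, with unit inputs and the single template

$$\phi_e^i=k^{-1/2}\,\mathbf 1\{e\in\mathrm{Top}_k(r^i)\}\,\sigma(u_e^i),\qquad 1\le k<E .$$

For $|C|\le S$, let $(u,u')$ be centered Gaussian with variances $S/(\epsilon+S)$ and covariance $C/(\epsilon+S)$. Put $K(S,C)=\mathbb E\,\sigma(u)\sigma(u')$ and $\dot K=\partial_CK$. Let $p(S,C)$ be the expected fraction of indices shared by the top-$k$ sets of two standard Gaussian vectors in $\mathbb R^E$ with coordinatewise correlation

$$\cos\vartheta=\frac{\epsilon+S+\varsigma^2C}{\epsilon+S+\varsigma^2S}.$$

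For $\varrho\in[-1,1]$, solve on $[0,1]$

$$
\begin{gathered}
S'=K(S,S),\qquad C'=pK,\qquad J'=p\,[(C+J)\dot K+K],\\
S(0)=1,\qquad C(0)=J(0)=\varrho,
\end{gathered}\tag{4}
$$

and set $\Theta(\varrho)=C(1)+J(1)$. At $\varrho=1$ the solution is not unique, and we take the one with $C<S$ on $(0,1]$. Lemma 10 shows that this defines a continuous function $\Theta$.

**Theorem 2 (Failure of linearization).** *There are $\Delta,c>0$ such that the following hold in the limit $n\to\infty$, then $L\to\infty$.*

1. *For scalar output and $x'\neq-x$, the initial tangent kernel, weighted by the rates of Sec. 3.2 at $\eta=1$, is $\Theta(x\cdot x')+\Delta\,\mathbf 1\{x=x'\}$.*
2. *As $\eta\to0$, the outputs at every step satisfy*
$$f^i=\eta\sum_{j\prec i}\omega_{t_i,t_j}\,\Theta(x_i\cdot x_j)\,\chi_j^0+o(\eta),$$
*where $\chi_j^0$ is the value of $\chi_j$ at zero output. The term $\Delta$ is absent even when $x_i=x_j$.*
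3. *Suppose $x_i=x_j$ and $t_i\ne t_j$. As $\eta\to0$, the mean squared difference of the two feature vectors at depth $sL$ tends to a limit that is at least $cs^2$.*

**Proof.** See Appendix C.

**Effect on the tuned rate.** The discrepancy persists under the lazy scaling of Chizat et al. (2019). Train for one step on one example, with loss $\frac12(f/a-y)^2$, $y\neq0$, $\omega=1$ and base rate $a^2\eta$. This is the same update as base rate $a\eta$ with $\chi=y$. By part 2, the limiting loss tends to $\frac12y^2(1-\eta\Theta(1))^2$ as $a\to0$. Its minimizer is $1/\Theta(1)$, whereas linearization predicts $1/(\Theta(1)+\Delta)$.

## 4 Examples

**Convolutional residual networks.** Let tokens be spatial positions and let $e$ range over kernel offsets. The template $\phi_e^i=\sigma(\sum_{e'}u_{e'}^{i+e+e'})$ is a branch with two convolutions.

**Transformers.** Use $3d_h$ of the indices $e$ as query, key and value coordinates. Each of the $n$ coordinates is then a head of dimension $d_h$, and softmax attention, masked or not, is a template. It can alternate with a GELU or SwiGLU template.

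**Sparse experts.** Take the hyperplanes $r_e=r_{e'}$ together with the rounding thresholds of a finite-precision format. Top-$k$ selection with softmax or sigmoid weights of the rounded logits is then a function of the route. So is the gate Jacobian used in $\psi$. Shared experts and capacity limits are also covered, subject to Assumption 1 in the critical case.

## 5 Conclusion

For wide residual networks, the learning rate selected by the loss after any fixed number of SGD steps transfers across depth, even when discontinuous routers choose the paths. The template changes the limiting loss curve but not the depth exponent. In the critical case, routing also changes the first-order response to a gradient step, so the tangent kernel does not determine the tuned rate.

## 6 Limitations and Future Work

**Limits and optimizers.** Width tends to infinity before depth. The horizon and the number of experts are fixed, and tuning is over a compact interval. We do not quantify how $c$ and $L_0$ depend on $\delta$, and we report no experiments. Adam and Muon require a different analysis.

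**Architectures.** Non-residual networks and nonsmooth activations are not covered. Gates take finitely many values. Backpropagation through the random router matrix $R^0$ remains open.

## Notation

Matrices below are indexed by the tokens of all steps. The symbol $\circ$ is the entrywise product, and $\|\cdot\|$ is the $L^2$ norm of a random variable. We write $xx^\top$, $\chi\chi^\top$ and $vv^\top$ for Gram matrices. Put

$$X^{ij}=\eta\,\omega_{t_i,t_j}\mathbf 1\{j\prec i\},\qquad \tau=\beta/\gamma=L^{1-2\alpha},$$

so that $\beta\gamma=1/L$ and $\beta^2=\tau/L$. The *step-$t$ rows* of a matrix are its entries with $t_j\le t_i=t$. Step $T$ is given a backward pass with $\chi=0$.

The letter $z_\ell$ records the template of block $\ell$ and the routes of all tokens in that block. A *history* is $\mathbf z=(z_1,\dots,z_L)$. Implicit constants do not depend on $L$, on $\mathbf z$, or on $\eta$ in a bounded range.

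## A The Infinite-Width Network

### A.1 Stream and block equations

**The stream.** Given matrices $P_\ell,Q_\ell,M_\ell,N_\ell$, define matrix measures on $[0,1]$ by

$$
\begin{aligned}
\mu&=(X\circ xx^\top)\delta_0+\tfrac1L\textstyle\sum_\ell M_\ell\delta_{\ell/L},&
F&=xx^\top\delta_0+\tfrac\tau L\textstyle\sum_\ell P_\ell\delta_{\ell/L},\\
\nu&=(X\circ\chi\chi^\top)\delta_1+\tfrac1L\textstyle\sum_\ell N_\ell\delta_{(\ell-1)/L},&
\tilde F&=\chi\chi^\top\delta_1+\tfrac\tau L\textstyle\sum_\ell Q_\ell\delta_{(\ell-1)/L}.
\end{aligned}\tag{5}
$$

Here $M^{ij}=0$ unless $j\prec i$, and $N^{ij}=0$ unless $t_j\le t_i$.

Let $W,w$ now denote independent standard Gaussian vectors. Let $\xi$ run forward from $\xi^i(0)=x_i\cdot W$, and let $\zeta$ run backward from $\zeta^i(1)=\chi_i\cdot w$. Their increments are centered Gaussian, independent of each other and of $W,w$, with

$$\mathbb E\,\xi(s)\xi(s')^\top=F[0,s\wedge s'],\qquad \mathbb E\,\zeta(s)\zeta(s')^\top=\tilde F[s\vee s',1].$$

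The stream solves the linear system

$$h(s)=\xi(s)+\int_{[0,s]}\mu(dr)\,b(r),\qquad b(s)=\zeta(s)+\int_{[s,1]}\nu(dr)\,h(r).\tag{6}$$

We abbreviate it as $h=\xi+\mathcal Mb$, $b=\zeta+\mathcal Nh$. Let $H(s)$ and $B(s)$ be the covariances of $h(s)$ and $b(s)$.

Define the response $\mathcal A(s)$ as the value of $h(s)$ when $(\xi,\zeta)$ is replaced by the matrix input $(0,I\mathbf 1_{[0,s]})$. Define $\mathcal B(s)$ as the value of $b(s)$ for the input $(I\mathbf 1_{[s,1]},0)$. Finally, set

$$f^i=\mathbb E[w\,h^i(1)]+\sum_jX^{ij}H^{ij}(1)\chi_j,\qquad \chi_i=-\partial\mathcal L_{t_i}/\partial f^i\quad(t_i<T).\tag{7}$$

**The block.** The *state* $\Xi_\ell$ consists of $H,\mathcal A$ at $(\ell-1)/L$, of $B,\mathcal B$ at $\ell/L$, and of $\eta,\gamma,\tau$. Put

$$\Lambda=\operatorname{diag}\big((\epsilon+H^{ii})^{-1/2}\big),\qquad A=\Lambda(X\circ H+\tau\mathcal A)\Lambda,\qquad \Gamma=X\circ B+\tau\mathcal B .$$

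Take independent $\hat u_e\sim\mathcal N(0,\Lambda H\Lambda)$ and $\hat q_e\sim\mathcal N(0,B)$. Define, step by step,

$$u_e=\hat u_e+\gamma A\,d_e,\qquad q_e=\hat q_e+\gamma\Gamma\phi_e.\tag{8}$$

Here $d$ and $v$ are given by (2), with expectations in place of inner products. Set

$$
\begin{aligned}
P&=\textstyle\sum_e\mathbb E\,\phi_e\phi_e^\top,\qquad Q=\Lambda\sum_e\mathbb E[d_ed_e^\top]\Lambda,\qquad m^i=\lambda\sum_j(X\circ\Lambda H\Lambda)^{ij}v^j,\\
M&=X\circ P+\frac1\gamma\sum_e\mathbb E\frac{\partial\phi_e}{\partial\hat q_e},\\
N&=X\circ Q+\Lambda\Big[\lambda X\circ vv^\top+\frac1\gamma\sum_e\mathbb E\frac{\partial d_e}{\partial\hat u_e}-\operatorname{diag}\Big(\frac1\gamma\sum_e\mathbb E\,d_e^iu_e^i+v^i\cdot m^i\Big)\Big]\Lambda .
\end{aligned}\tag{9}
$$

Write $(P,Q,M,N)=\Phi(\Xi,z)$. For a given history, impose $(P_\ell,Q_\ell,M_\ell,N_\ell)=\Phi(\Xi_\ell,z_\ell)$. Read in the order in which the network computes, these equations form an explicit recursion. They define $\Xi_\ell(\mathbf z)$ and $f(\mathbf z)$.

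### A.2 Runs with prescribed routes

We use the master theorem of Yang and Hu (2021, Theorem 7.4) in the following form. Start from finitely many independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries and vectors with i.i.d. Gaussian entries. Perform finitely many operations of three kinds: multiplication by these matrices or their transposes, pseudo-Lipschitz coordinatewise maps that may involve earlier scalars, and coordinate averages of such maps.

Then each vector $a$ has an associated random variable $Z^a$, and each average converges almost surely to the corresponding expectation. Coordinatewise maps act on the $Z$'s with the scalars frozen at their limits. For a matrix or transpose $V$,

$$Z^{Va}=\hat Z^{Va}+\sum_bZ^b\,\mathbb E\big[\partial Z^a/\partial\hat Z^{V^\top b}\big],$$

where the sum runs over earlier products $V^\top b$. The $\hat Z^{Va}$ are centered Gaussian with covariances $\mathbb EZ^aZ^{a'}$. Families belonging to different matrices are independent of each other and of the initial vectors, with $V$ and $V^\top$ counted as different.

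The *forced run* for $\mathbf z$ is (1)–(3) with the routes prescribed by $\mathbf z$, regardless of the logits.

**Lemma 1.** *In the forced run, the outputs, the Gram matrices of $h_\ell$ and $b_\ell$, and the learned logits $R\bar h^i_{\ell-1}/n$ converge almost surely to $f$, $H$, $B$ and $m^i$.*

*Proof.* By (3), each trained matrix is its initial value plus finitely many outer products. The master theorem therefore applies. We verify (6) and (8) by induction along the computation.

The Gaussian part of $V_e^\top d_e^j$ enters the stream only through an increment of $\zeta^j$, with coefficient $\beta\Lambda^{jj}$. Hence the initial matrix $V_e$ maps $\bar h^i$ to $\hat u_e^i+\beta(\Lambda\mathcal A\Lambda d_e)^i$. Its update adds $\gamma((X\circ\Lambda H\Lambda)d_e)^i$. This is the first equation of (8). The second follows in the same way, because the Gaussian part of $U_e\phi_e^j$ enters $\xi^j$ with coefficient $\beta$.

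Next, $\beta\sum_eU_e\phi_e^i$ has a Gaussian part with covariance $\beta^2P$. The transpose correction and the update together contribute $L^{-1}(Mb_\ell)^i$.

Likewise, $\Lambda^{ii}o^i$ has a Gaussian part with covariance $\beta^2Q$. Its remaining terms give $N$, apart from the diagonal correction. That correction comes from the exact identity

$$\langle o^i,\bar h^i\rangle=\beta\sum_e\langle d_e^i,u_e^i\rangle+L^{-1}v^i\cdot(R\bar h^i/n).$$

The updates of $W$ and $w$ give the endpoint atoms of $\mu,\nu$ and formula (7). ∎

**Lemma 2.** *The maps $\Phi$, $v$ and $m$ extend to $\gamma=0$ and are Lipschitz on bounded sets of states.*

*Proof.* Every integrand in (9) and in $v$ is smooth in $(\hat u,\hat q,\gamma,A,\Gamma)$, with polynomially bounded derivatives. Its Gaussian expectation is therefore locally Lipschitz in $(\gamma,A,\Gamma)$. By Gaussian interpolation, it is also locally Lipschitz in the covariance.

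Each expectation that is divided by $\gamma$ vanishes at $\gamma=0$. Indeed, $\phi$ then does not depend on $\hat q$. The other integrands are linear in $\hat q$, which is centered and independent of $\hat u$. Now use $\gamma^{-1}G(\gamma)=\int_0^1G'(a\gamma)\,da$, valid when $G(0)=0$. ∎

### A.3 The law of the history

Let $\hat r^i$ be centered Gaussian logit vectors whose coordinates are independent copies of a vector with covariance $\Sigma=\mathbf 1\mathbf 1^\top+\varsigma^2\Lambda H\Lambda$ across tokens. For letters with the template of block $\ell$, define

$$\pi_\ell(z\mid\Xi)=\mathbb P\big(\hat r^i+m^i(\Xi,z)\in z^i\text{ for all }i\big).$$

Set $\pi_\ell=0$ on all other letters. Since $m^i$ depends only on the routes of earlier steps, $\pi_\ell(\cdot\mid\Xi)$ is a probability vector. Let $\vartheta^{ij}=\arccos(\Sigma^{ij}/\sqrt{\Sigma^{ii}\Sigma^{jj}})$. This is the angle between $(1,\varsigma\bar h^i)$ and $(1,\varsigma\bar h^j)$.

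**Lemma 3.** *On bounded sets, the probability above is a Lipschitz function of the shifts $m^i$, the variances $\Sigma^{ii}$ and the angles $\vartheta^{ij}$.*

*Proof.* The event has the form $\{Y_p\le y_p\text{ for all }p\}$, where $Y_p=a_p\cdot\hat r^{i_p}/\sqrt{\Sigma^{i_pi_p}}$ and the $a_p$ are unit vectors. Since $\Sigma^{ii}\ge1$, the thresholds $y_p$ are Lipschitz in the shifts and variances. Each $Y_p$ has a bounded density, so the probability is Lipschitz in the thresholds.

For fixed thresholds, we use the inequality of Li and Shao (2002). It states that replacing correlations $c_{pq}$ by $c'_{pq}$ changes such a probability by at most

$$\frac1{2\pi}\sum_{p<q}|\arcsin c_{pq}-\arcsin c'_{pq}|.$$

Here $c_{pq}=(a_p\cdot a_q)\cos\vartheta^{i_pi_q}$, and $\vartheta\mapsto\arcsin(a\cos\vartheta)$ is 1-Lipschitz for $|a|\le1$. ∎

**Lemma 4 (Product formula).** *As $n\to\infty$, the history and outputs of the actual run converge in law to $(\mathbf z,f(\mathbf z))$, where $\mathbf z$ has law*

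$$\mathbb P_L(\mathbf z)=\prod_{\ell=1}^L\pi_\ell\big(z_\ell\mid\Xi_\ell(\mathbf z)\big).\tag{10}$$

*The Gram matrices converge jointly with them.*

*Proof.* By induction along the computation, the actual history equals $\mathbf z$ exactly when every logit of the forced run lies in its prescribed cell.

The features and learned logits of the forced run do not involve any $R^0$ or $\rho$. Condition on all other initial weights. The logits of different blocks are then independent Gaussians, and they avoid the hyperplanes almost surely. The conditional probability of $\mathbf z$ is thus the product (10), evaluated at the empirical covariances and shifts. Lemmas 1 and 3 and bounded convergence finish the proof, since there are finitely many histories. ∎

## B Proof of Theorem 1 and Corollary 1

### B.1 Bounds for every history

For a matrix measure, let $|\mu|_*=\sup_I|\mu(I)|$, with the supremum over intervals.

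**Lemma 5.** *Suppose that $\eta$, $\chi$ and the total variations of $\mu,\nu,F,\tilde F$ are bounded. Then $H(s),B(s),\mathcal A(s),\mathcal B(s)$ and $f$ are Lipschitz in $\eta$, $\chi$ and these measures under $|\cdot|_*$, uniformly in $s$. If the matrices in (5) are bounded, the first four quantities change by $O(|s-s'|+1/L)$ between $s$ and $s'$.*

*Proof.* The operator $\mathcal M$ strictly increases the step and $\mathcal N$ does not decrease it. Hence

$$h=\sum_{p=0}^T(\mathcal M\mathcal N)^p(\xi+\mathcal M\zeta),\qquad b=\zeta+\mathcal Nh.\tag{11}$$

Each quantity is therefore a finite sum of iterated integrals against entries of $\mu$ and $\nu$. The integrand is a product of order constraints and at most one entry of $F[0,r\wedge r']$ or $\tilde F[r\vee r',1]$.

As a function of any one variable, this integrand $\varphi$ has bounded variation. Replace the measures one at a time and use $|\int\varphi\,d\mu|\le(\sup|\varphi|+\operatorname{Var}\varphi)\,|\mu|_*$. This proves the first claim.

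The variable $s$ appears only in $F$ or $\tilde F$, in constraints $r\le s$ on $\mu$-variables, and in constraints $r\ge s$ on $\nu$-variables. The order-one endpoint atoms are therefore always included, which proves the second claim. ∎

**Lemma 6.** *For large $L$ and every history, $\Xi_\ell,P_\ell,Q_\ell$ are bounded and $M_\ell,N_\ell,v,f$ are $O(\eta)$.*

*Proof.* We induct on the step $t$. By the induction hypothesis, the variables in (8) from earlier steps have bounded moments, and so do their derivatives.

*Forward pass.* Let $a_\ell$ be the total variation of the step-$t$ rows of $\mu$ on $[0,\ell/L]$, so that $a_0=O(\eta)$. These rows act only on earlier $b^j$, whose norms and responses are bounded. At block $\ell$, the step-$t$ rows of $A$ are therefore $O(\eta+a_{\ell-1})$, and those of $\gamma A$ are $O(1+\beta a_{\ell-1})$.

As long as $\beta a_{\ell-1}\le1$, the variables $u^i$ have bounded moments, because $\Lambda H\Lambda$ is bounded. The chain rule in (9) then gives $P_\ell=O(1)$ and $M_\ell=O(\eta+a_{\ell-1})$ in these rows. Grönwall's inequality yields $a_\ell=O(\eta)$, so the condition $\beta a_\ell\le1$ persists for large $L$. It follows that $\|h^i\|=O(1)$, $f^i=O(\eta)$ and $\chi_i=O(1)$.

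*Backward pass.* Now let $a_\ell$ be $\max_{t_i=t}\|b^i(\ell/L)\|$ plus $\eta^{-1}$ times the total variation of the step-$t$ rows of $\nu$ on $[\ell/L,1]$. The step-$t$ rows of $\Gamma$ are $O(\eta a_\ell)$. Thus

$$u^i=\hat u^i+O(\gamma\eta),\qquad q^i=\hat q^i+O(\gamma\eta a_\ell)$$

in every $L^p$, and the same estimates hold for first derivatives.

The expectations divided by $\gamma$ in $v$ and $N$ vanish when $(u,q)=(\hat u,\hat q)$. They are therefore $O(\gamma\eta a_\ell)$. Hence $v^i$ and $N_\ell^{ij}$ are $O(\eta a_\ell)$, and $Q_\ell^{ii}=O(a_\ell^2)$. Equation (6) gives

$$a_\ell^2\lesssim1+L^{-1}\sum_{\ell'>\ell}a_{\ell'}^2,$$

and Grönwall's inequality completes the induction. ∎

### B.2 A law of large numbers for routes

Define the discrepancy of a history by

$$\operatorname{disc}(\mathbf z)=\max_{\ell'\le L}\ \max_z\ \Big|\frac1L\sum_{\ell\le\ell'}\big(\mathbf 1\{z_\ell=z\}-\pi_\ell(z\mid\Xi_\ell(\mathbf z))\big)\Big|.$$

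Each $\Xi_\ell$ depends on the whole history, so the summands are not martingale differences.

**Lemma 7.** *For every $\delta>0$ and all large $L$, $\mathbb P_L(\operatorname{disc}>\delta)\le e^{-\delta^2L/8}$, uniformly over bounded $\eta$.*

*Proof.* Let $Z$ be the number of letters. Choose $\delta'>0$ with $(Z+1)\delta'\le\min(\delta/2,\delta^2/4)$.

By Lemmas 5 and 6, the profiles $\ell/L\mapsto\Xi_\ell(\mathbf z)$ are uniformly bounded and Lipschitz. By Lemmas 2 and 3, $\pi_\ell$ is uniformly continuous on bounded sets. We can therefore divide the histories into $n_0$ classes, with $n_0$ independent of $L$ and $\eta$, as follows. Each class has fixed probability vectors $p_1,\dots,p_L$ such that all its histories satisfy $|\pi_\ell(z\mid\Xi_\ell(\mathbf z))-p_\ell(z)|\le\delta'$ for all $\ell,z$.

Put $\tilde p_\ell=(p_\ell+\delta')/(1+Z\delta')$. Within the class, (10) gives

$$\mathbb P_L(\mathbf z)\le e^{Z\delta'L}\prod_\ell\tilde p_\ell(z_\ell).$$

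Also $|\tilde p_\ell-\pi_\ell|\le(Z+1)\delta'\le\delta/2$. A history with $\operatorname{disc}>\delta$ thus has discrepancy above $\delta/2$ relative to $(\tilde p_\ell)$. Under the product measure, Hoeffding's inequality bounds the probability of this by $2ZLe^{-\delta^2L/2}$. Summing over the classes gives $2n_0ZLe^{-\delta^2L/4}$. ∎

### B.3 The limit system has at most one solution

As $L\to\infty$, the pair $(\gamma,\tau)$ tends to $(0,1)$, $(0,0)$ or $(1,0)$, according as $\alpha=1/2$, $1/2<\alpha<1$ or $\alpha=1$.

The *limit system* uses these values. It replaces the sums in (5) by bounded densities, keeps (6) and (7), and requires

$$(P,Q,M,N)(s)=\sum_z\bar\pi(z\mid\Xi(s))\,\Phi(\Xi(s),z).\tag{12}$$

Here $\bar\pi$ is the average of $\pi_\ell$ over one cycle of templates. By the proof of Lemma 5, $\Xi$ is continuous on $[0,1]$.

The angles in Lemma 3 are not Lipschitz in $H$ where two features coincide. The next lemma shows that training keeps the features apart.

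**Lemma 8 (Separation).** *In the critical case, every solution has pairwise non-collinear $h^i(s)$ for all $s\in[0,1]$.*

*Proof.* *Step 1: positivity of the noise.* Suppose that some $\hat u^i$ are pairwise non-collinear, and write $\hat u^i=a_i\cdot Y$ with $Y$ standard Gaussian. We claim that the $\sigma(\hat u^i)$ are linearly independent.

Suppose $\sum_jc_j\sigma(a_j\cdot y)\equiv0$ with $c_i\ne0$. For each $j\ne i$, differentiate in a direction orthogonal to $a_j$ but not to $a_i$. This shows that a derivative of $\sigma$ vanishes identically, a contradiction. The same argument applies to $\sigma'$. Thus the matrices $K_\sigma=(\mathbb E\,\sigma(\hat u^i)\sigma(\hat u^j))$ and $K_{\sigma'}$ are positive definite.

Let $G^{ij}=\sum_eg_e^ig_e^j$. At $\gamma=0$, plain experts give

$$P\succeq G\circ K_\sigma,\qquad \Lambda^{-1}Q\Lambda^{-1}\succeq G\circ B\circ K_{\sigma'}.$$

For gated experts, the lower bounds are $G\circ\Lambda H\Lambda\circ K_\sigma$ and $G\circ B\circ K_\sigma$. The entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite. So $P\succ0$ on any set of pairwise non-collinear tokens. If their $b^i$ are nonzero, then also $Q\succ0$ on that set.

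*Step 2: induction on the step.* We prove the lemma for tokens of steps at most $t$, together with two further claims:

- For $s>0$, the $h^i(s)$ and the coordinates of $W,w$ are linearly independent.
- If $t<T$, the same holds for the $b^i(s)$ when $s<1$, and each $b^i(1)$ is nonzero.

Assume these statements for earlier steps. At depth zero,

$$h^i(0)=x_i\cdot W+\sum_{j\prec i}X^{ij}(x_i\cdot x_j)\,b^j(0).\tag{13}$$

Suppose $h^i(0)$ and $h^j(0)$ are collinear, with $i\ne j$ and $t_j\le t_i=t$. By linear independence, $x_i$ and $x_j$ are collinear, so $j\prec i$. But then $b^j(0)$ has a nonzero coefficient in $h^i(0)$ and does not occur in $h^j(0)$, a contradiction. By continuity and Step 1, $P\succ0$ near $s=0$ on the tokens of steps at most $t$.

Let $\mathcal H_t$ be the closed span of $W,w$ and the noises of earlier steps. For $t_i=t$, we have $h^i(s)-\xi^i(s)\in\mathcal H_t$. Independence of increments gives

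$$\operatorname{dist}\Big(\sum_{t_i=t}c_ih^i(s),\mathcal H_t\Big)^2\ge|c|^2\int_0^s\lambda_{\min}\big(P(r)|_{\text{steps}\le t}\big)\,dr.$$

This is positive for $s>0$ and $c\ne0$. The statements about $h$ follow.

If $t<T$, then $b^i(1)=\chi_i\cdot w+\sum_jX^{ij}(\chi_i\cdot\chi_j)h^j(1)$ is nonzero, because $\chi_i\ne0$. Hence $Q\succ0$ near $s=1$ on the same tokens. Repeat the distance estimate for $\zeta$, modulo $\mathcal H_t$ and the span of $\xi$. This proves the statement about $b$. ∎

**Lemma 9.** *The limit system has at most one solution.*

*Proof.* Suppose that two solutions agree on all steps before $t$.

*Forward pass.* Let $e(s)$ be the norm of the difference between their step-$t$ rows of $(P,M)$. By (6), the step-$t$ rows of $H(s)$ and $\mathcal A(s)$ depend only on earlier steps and on these rows over $[0,s]$. By Lemma 5, they differ by $O(\int_0^se)$. The angles between tokens of steps at most $t$ satisfy the same bound in each of three cases:

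- If $\varsigma=0$, all angles vanish.
- If $\tau=0$, both streams can be realized in the span of the same $W,w$. There (6) bounds the difference of the two variables $h^i(s)$ by $O(\int_0^se)$. The angle between vectors of norm at least one is Lipschitz in those vectors.
- In the critical case, Lemma 8 and compactness keep the angles between distinct tokens away from $0$ and $\pi$. They are then Lipschitz in $H$.

The step-$t$ rows of $(P,M)$ in (12) involve only these entries of the state, entries from earlier steps, and routes of steps at most $t$. Lemmas 2 and 3 therefore give $e(s)\lesssim\int_0^se$, so $e=0$. The outputs and $\chi_i$ of step $t$ then agree.

*Backward pass.* The laws of the routes through step $t$ now agree. The step-$t$ rows of $B(s)$ and $\mathcal B(s)$ depend only on quantities that agree and on the step-$t$ rows of $(Q,N)$ over $[s,1]$. By Lemmas 2 and 5, the difference $e$ of the latter rows satisfies $e(s)\lesssim\int_s^1e$. Hence it vanishes. ∎

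### B.4 Completion of the proof

Take any sequence with $L\to\infty$, $\eta_L\to\eta>0$ and $\operatorname{disc}(\mathbf z_L)\to0$. Such sequences exist by Lemma 7. By Lemma 6 and the Arzelà–Ascoli theorem, there is a subsequence along which $\chi$ converges and the measures (5) converge in $|\cdot|_*$. The limits have bounded densities apart from their endpoint atoms. By Lemma 5, the outputs converge and the states converge uniformly to a continuous $\Xi$.

Approximate each function $s\mapsto\Phi(\Xi(s),z)$ uniformly by step functions. Since the discrepancy vanishes,

$$\frac1L\sum_{\ell\le sL}\Phi(\Xi_\ell,z_\ell)\longrightarrow\int_0^s\sum_z\bar\pi(z\mid\Xi(r))\,\Phi(\Xi(r),z)\,dr .$$

The subsequential limit thus solves the limit system. By Lemma 9, the whole sequence converges to its unique solution. Let $\mathcal L_\infty(\eta)$ be the evaluation loss of that solution.

Convergence along every sequence $\eta_L\to\eta$ implies, by a diagonal argument, that $\mathcal L_\infty$ is continuous. It also implies that there is $\delta_1>0$ with the following property: for large $L$ and all $\eta\in\mathcal I$, every history with $\operatorname{disc}\le\delta_1$ has loss within $\delta/2$ of $\mathcal L_\infty(\eta)$. Otherwise, compactness of $\mathcal I$ would produce a sequence violating the convergence just proved.

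Lemmas 4 and 7 now give Theorem 1 with $c=\delta_1^2/8$. The bound on the outputs is part of Lemma 6.

For Corollary 1, take a union bound over the grid at both depths. Two functions that are within $\delta$ of $\mathcal L_\infty$ on the grid have minimizers that are $4\delta$-optimal for each other. Convergence of the minimizers follows from the same union bound and the continuity of $\mathcal L_\infty$. The last claim follows from $f=O(\eta)$. ∎

## C Proof of Theorem 2

### C.1 The kernel equation

**Lemma 10.** *As a function of the angle $\vartheta\in[0,\pi]$, we have $1-p\asymp\vartheta$. For $\varrho<1$, system (4) has a unique solution. For $\varrho=1$, it has exactly one solution with $C<S$ on $(0,1]$. This solution satisfies $S-C\ge cs^2$ and is the limit of the solutions as $\varrho\uparrow1$. The solution with $C=S$ has $C(1)+J(1)=\Theta(1)+\Delta$ for some $\Delta>0$.*

*Proof.* *Step 1: the cusp.* Let $\mathcal S_\vartheta=\mathrm{Top}_k(Y\cos\vartheta+Y'\sin\vartheta)$, with $Y,Y'$ independent and standard Gaussian. Put $a(\vartheta)=1-p=\mathbb E|\mathcal S_0\setminus\mathcal S_\vartheta|/k$.

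By rotation invariance, $a$ is subadditive. It is continuous and positive on $(0,\pi]$. A given pair of coordinates changes order with probability $\vartheta/\pi$, so $a(\vartheta)\lesssim\vartheta$. Subadditivity now gives $a(\vartheta)/\vartheta\to\sup_{\theta>0}a(\theta)/\theta\in(0,\infty)$ as $\vartheta\to0$.

Put $D=2(S-C)$. Then

$$D'=\Psi(s,D),\qquad \Psi=2\big[K(S,S)-pK(S,C)\big].$$

Since $|K(S,C)|\le K(S,S)$, we have $\Psi\ge2(1-p)K(S,S)\ge c\sqrt D$. Since $K$ is Lipschitz in $C$, we also have $\Psi(s,D)\sim\kappa\sqrt D$ as $(s,D)\to(0,0)$, for some $\kappa>0$.

*Step 2: existence.* The bound $|C'|\le S'$ preserves $|C|\le S$, and $\Psi$ is locally Lipschitz for $D>0$. If $\varrho<1$, the solution is therefore unique and satisfies $\sqrt D\ge cs/2$. A subsequential limit as $\varrho\uparrow1$ is a solution with $D(0)=0$ and the same lower bound.

*Step 3: uniqueness of the positive solution.* By Hermite expansion, $p$, $K$ and $\dot K$ are power series in $C$ with nonnegative coefficients. For $\varrho=1$, it follows that $C\ge1$ and that $\Psi$ is concave in $D$ on the relevant range. As $\Psi(s,0)=0$, the ratio $\Psi/D$ is nonincreasing in $D$.

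Two positive solutions cannot cross on $(0,1]$, so we may assume $D_1\le D_2$. Then $(\log(D_2/D_1))'\le0$. Both solutions satisfy $\sqrt D\sim\kappa s/2$, so $D_2/D_1\to1$ as $s\to0$. Hence $D_1=D_2$. The equation for $J$ is linear, so $J$ is unique as well and is continuous in $\varrho$.

*Step 4: the gap.* The functions $p,K,\dot K$ are nonnegative and nondecreasing in $C\ge0$. Replacing $C$ by $S$ therefore does not decrease $J(1)$. Thus $\Delta\ge S(1)-C(1)>0$. ∎

### C.2 The tangent kernel

Consider an initial step with $\chi=1$ and inputs $\{x,x'\}$, or just $\{x\}$ if $x=x'$. On this step $M=N=v=0$. By (3) and Sec. B.4, the tangent kernel converges to

$$\varrho B^{ij}(0)+H^{ij}(1)+\int_0^1\big(B^{ij}P^{ij}+H^{ij}Q^{ij}\big)\,ds,\qquad\varrho=x\cdot x'.$$

Equation (12) gives $H^{ij}=C$, $P^{ij}=pK$ and $Q^{ij}=p\dot KB^{ij}=-(B^{ij})'$, with $B^{ij}(1)=1$. The integrand is therefore $(B^{ij}J)'$, and the kernel equals $C(1)+J(1)$. For $x=x'$, the relevant solution is $C=S$. This proves part 1.

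### C.3 Training selects the separated solution

The limit solution inherits the bounds of Lemma 6. Thus $\mu$, $\nu$ and $v$ are $O(\eta)$, and $m=O(\eta^2)$. By (11),

$$h=\xi+\mathcal M\zeta+O(\eta^2),\qquad b=\zeta+O(\eta),\qquad \mathcal A(s)=\mu[0,s]+O(\eta^2).\tag{14}$$

Let $G^{ij}$ now denote the gate overlap averaged over routes. Lemma 3 gives $G^{ij}=1-a(\vartheta^{ij})+O(\eta^2)$. At $\gamma=0$, equations (9) and (12) give

$$P=G\circ K_\sigma,\qquad Q=\Lambda(G\circ B\circ K_{\sigma'})\Lambda,\qquad M=G\circ(A\circ K_{\sigma'}+X\circ K_\sigma).\tag{15}$$

Take a sequence $\eta\to0$ along which $H$ and $B$ converge uniformly. By (14) and (15), the limit of $H^{ii}$ is $S$. The limit $C^{ij}$ of $H^{ij}$ solves (4) with $\varrho=x_i\cdot x_j$. We show by induction on the step that $|C^{ij}|<S$ on $(0,1]$ whenever $i\ne j$.

It suffices to prove $C^{ij}<S$, since then $(S+C^{ij})'\ge(1-p)K(S,S)>0$. If $x_i\ne x_j$, this holds because $S-C^{ij}$ is nondecreasing.

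Suppose now that $x_i=x_j$ and $j\prec i$. Restrict $B(0)$ to the steps before $t_i$. By the induction hypothesis and Step 1 of Lemma 8, its limit $\chi^0(\chi^0)^\top+\int_0^1Q$ is positive definite. In (13), the coefficient of $b^j(0)$ in $h^i(0)-h^j(0)$ is $X^{ij}$. Therefore

$$\|h^i(0)-h^j(0)\|\gtrsim\eta .$$

The difference $(\mathcal M\zeta)^i-(\mathcal M\zeta)^j$ equals $h^i(0)-h^j(0)+O(\eta^2)$ at $s=0$, and it is $O(\eta)$-Lipschitz in $s$. Its norm is thus at least $c\eta$ on an interval $[0,s_0]$ that does not depend on $\eta$.

Put $Y(s)=\|\xi^i(s)-\xi^j(s)\|^2$. Since $\xi$ and $\zeta$ are independent, (14) gives

$$\|h^i(s)-h^j(s)\|\gtrsim\sqrt{Y(s)+\eta^2}\qquad(0\le s\le s_0)$$

for small $\eta$. The map sending $h$ to the direction of $(1,\varsigma\bar h)$ is bi-Lipschitz on bounded sets. So the same lower bound holds for $\vartheta^{ij}$, and by Lemma 10 for $1-G^{ij}$. Using $G^{ii}=1$ and (15),

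$$Y'=P^{ii}+P^{jj}-2P^{ij}\ge(1-G^{ij})(K_\sigma^{ii}+K_\sigma^{jj})\gtrsim\sqrt{Y+\eta^2}.$$

Hence $\sqrt{Y+\eta^2}\gtrsim s$ on $[0,s_0]$. Letting $\eta\to0$ gives $S-C^{ij}\gtrsim s^2$ there. Since $S-C^{ij}$ is nondecreasing, the induction is complete.

Lemma 10 now identifies every subsequential limit $C^{ij}$ as the solution used to define $\Theta(x_i\cdot x_j)$. For equal inputs, the squared feature distance tends to $2(S-C)\ge cs^2$. This proves part 3.

Finally, let $j\prec i$ and $J^{ij}(s)=\mu^{ij}[0,s]/X^{ij}$. Then $J^{ij}(0)=x_i\cdot x_j$. Equations (14) and (15) give, uniformly in $s$,

$$(J^{ij})'=p\big[(C^{ij}+J^{ij})\dot K+K\big]+o(1).$$

By Grönwall's inequality, $J^{ij}$ converges to the solution $J$ of (4). By (7) and (14),

$$f^i=\sum_{j\prec i}X^{ij}\big(J^{ij}(1)+H^{ij}(1)\big)\chi_j+O(\eta^2).$$

Since $\chi_j\to\chi_j^0$, part 2 follows. ∎
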